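# Sharp rates for the NURBS design of weakly curved ultrasound lenses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a NURBS lens with $N$ elements can reproduce the focal pressure of a given lens. The pressure is the exact solution of Westervelt's equation in a two-dimensional channel, with a source of small amplitude. Lens and fluid differ in the diffusivity $b$ and in the ratio $c^2/b$. Admissible profiles have small Lipschitz norm, and the target is a small, even, nonconstant profile that is analytic in a sufficiently wide strip. If control points move vertically, the optimal tracking cost for degree $q$ has exact order $N^{-(4q+2)}$. If control points, knots and weights are all free, the exact orders are $N^{-6}$ for linear and $N^{-18}$ for quadratic NURBS. The lower bounds follow from a stability estimate: although the linearized problem is infinitely smoothing, the cost controls the fourth power of the $H^{1/2}$ distance to such a target.

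## 1. Introduction

Therapeutic ultrasound devices often focus their output with an acoustic lens. Designing the lens is a shape optimization problem for a nonlinear wave equation with discontinuous coefficients. Shape derivatives in nonlinear acoustics were computed in [12, 17], and a phase-field formulation was studied in [8].

Muhr, Nikolić, Wohlmuth and Wunderlich [15] solved this problem numerically by an isogeometric method. They describe the lens by linear or quadratic NURBS, move the control points vertically, and minimize an unregularized $L^2$ tracking cost over a focal region. In their first test, the desired pressure is generated by a known lens. We ask how small the cost can be made in such a test with $N$ elements of degree $q$, whatever algorithm is used.

Approximation theory alone gives no lower bound. Fine details of the lens are almost invisible in the focal region, so a spline might reproduce the pressure without being close to the target. One could even expect exponential convergence for every degree.

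The existing convergence theory does not decide the question either. Eppler, Harbrecht and Schneider [6] prove quasi-optimal convergence of discrete shapes when the shape Hessian is coercive, a condition that fails here. Kiniger and Vexler [11] derive error estimates for a regularized elliptic problem, and [7] provides a framework for isogeometric shape optimization. For inclusions in elliptic and parabolic equations, the general stability estimates are logarithmic [1, 4], and this is unavoidable in the elliptic case [3]. We know of no earlier sharp rate for the optimal cost of the lens problem.

We consider a weakly curved lens that spans a channel, a small source amplitude, and a small, even, nonconstant target that is analytic in a wide strip. Under Assumption 1 below, which holds for the materials and the pulse shape of [15], the optimal cost has the following exact orders.

| Design variables | $q=1$ | $q=2$ |
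|---|---|---|
| vertical positions of control points, as in [15] | $N^{-6}$ | $N^{-10}$ |
| vertical positions and knots | $N^{-6}$ | $N^{-10}$ |
| control points, knots and weights | $N^{-6}$ | $N^{-18}$ |

For general $q$, the order in the first two rows is $N^{-(4q+2)}$. The lower bounds rest on the inequality
$$J(h)\ge c\,\|h-h^*\|_{H^{1/2}}^4 ,$$
where $J$ is the cost, $h^*$ is the target and $h$ is any profile of small Lipschitz norm. It also shows that global minimizers in the first family converge at the best possible $H^{1/2}$ rate without a penalty term.

The reason is that a fine corrugation, invisible to first order, is visible to second order. It acts like a displacement of the interface with a memory kernel, which a true displacement cannot cancel.

Several ingredients are classical. These are the holomorphic dependence obtained by flattening an interface [16], perturbation and Rayleigh expansions for rough surfaces [9, 14], Taylor estimates involving two norms [2], and the finite-time Laplace transform of the enclosure method [10]. Our range argument resembles the use of source conditions in [5], with the second-order term of the forward map in place of the penalty.

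Section 2 sets up the problem, and Section 3 develops the second-order shape calculus. Section 4 studies the range of the adjoint shape derivative. The stability estimate is proved in Section 5 and the rates in Section 6.

## 2. Problem setting

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $T>0$ and $y_0<y_1<0<y_2<y_3<y_4$. The channel, the lens and the focal region are
$$\Omega=\mathbb T\times(y_0,y_4),\qquad \Omega_l=\{y_1<y<h(x)\},\qquad D=\mathbb T\times(y_2,y_3).$$
We put $D_T=D\times(0,T)$, $\Gamma_n=\{y=y_0\}$ and $\Gamma_a=\{y=y_4\}$. Even profiles $h$ describe a half-channel with a symmetry axis at $x=0$ and a rigid wall at $x=\pi$.

We write the excitation as $\varepsilon g(t)$ and the pressure as $\varepsilon u$. The model of [15] becomes
$$
\begin{cases}
(u-\varepsilon ku^2)_{tt}-\operatorname{div}(c^2\nabla u+b\nabla u_t)=0&\text{in }\Omega,\\
\partial_nu=g&\text{on }\Gamma_n,\\
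u_t+c\,\partial_nu=0&\text{on }\Gamma_a,\\
(u,u_t)|_{t=0}=(0,0).
\end{cases}\tag{2.1}
$$
It is understood weakly, which includes the interface conditions. The coefficients take the values $c_l,b_l,k_l$ in the lens and $c_f,b_f,k_f$ in the fluid.

**Assumption 1.** We have $c_{l,f}>0$, $b_{l,f}>0$, $k_{l,f}\in\mathbb R$, and
$$b_l\ne b_f,\qquad c_l^2/b_l\ne c_f^2/b_f .$$
The pulse $g\in C^\infty[0,T]$ is real and satisfies $g(0)=0\ne g'(0)$.

Assumption 1 is in force throughout. We extend $g$ to $[0,\infty)$ smoothly and with compact support. Hats denote Laplace transforms in time, so that $\hat g(z)=g'(0)z^{-2}+O(|z|^{-3})$.

For $\eta=\sum_j\eta_je_j$ with $e_j=e^{ijx}$, we use the norms
$$\|\eta\|_{\rm Lip}=\|\eta\|_\infty+\|\eta'\|_\infty,\quad \|\eta\|_{1/2}^2=\sum_j(1+|j|)|\eta_j|^2,\quad \|\eta\|_R=\sum_j(1+|j|)e^{R|j|}|\eta_j| .$$
Unmarked norms are $L^2$ norms. Constants may depend on the geometry, the materials, $g$ and $T$.

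### 2.1. Well-posedness on a reference domain

Let $\Sigma=\{|y|\le\frac12\min(-y_1,y_2)\}$. Fix a smooth function $\psi(y)$ that is supported in $\Sigma$ and equals $1$ near $0$.

Let $f$ be a small Lipschitz function supported in $\Sigma$ with $f(x,0)=h(x)$, for instance $f=h\psi$. The map $(x,y)\mapsto(x,y+f)$ transforms (2.1) into
$$
\int_\Omega\Big(I_f(u-\varepsilon ku^2)_{tt}\zeta+A_f(c^2\nabla u+b\nabla u_t)\cdot\nabla\zeta\Big)+\int_{\Gamma_a}\Big(cu_t+\frac bcu_{tt}\Big)\zeta=\int_{\Gamma_n}(c^2g+bg')\zeta \tag{2.2}
$$
for all $\zeta\in V=H^1(\Omega)$, where
$$I_f=1+f_y,\qquad A_f=\begin{pmatrix}1+f_y&-f_x\\-f_x&(1+f_x^2)/(1+f_y)\end{pmatrix}.$$
From now on $c,b,k$ are the coefficients of the flat lens. Equation (2.2) also makes sense for complex $f$ and $\varepsilon$.

Let $H=L^2(\Omega)\times L^2(\Gamma_a)$, with $|w|_H^2=\int_\Omega|w|^2+\int_{\Gamma_a}\frac bc|w|^2$ for $w\in V$. Put $\kappa=(c^2+bz)/z^2$ and
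$$\mathfrak a_z^f(w,\zeta)=\int_\Omega(I_fw\zeta+\kappa A_f\nabla w\cdot\nabla\zeta)+\int_{\Gamma_a}\frac{z\kappa}{c}w\zeta,\qquad \|w\|_z^2=|w|_H^2+|z|^{-1}\|\nabla w\|^2 .$$

**Lemma 2.1.** *Let $0<\theta<1$. Suppose that $\operatorname{Re}z$ is large and $\|f\|_{\rm Lip}$ is small, depending on $\theta$. Let $\varphi$ be real, bounded and Lipschitz, with $b|\nabla\varphi|^2\le\theta\operatorname{Re}z$. Then the problem*
$$\mathfrak a_z^f(w,\zeta)=\int_\Omega(G_0\zeta+G_1\cdot\nabla\zeta)+\int_{\Gamma_n}G_2\zeta\qquad(\zeta\in V)$$
*has a unique solution, and*
$$\|e^\varphi w\|_z\lesssim\|e^\varphi G_0\|+|z|^{1/2}\|e^\varphi G_1\|+|z|^{1/4}\|e^\varphi G_2\| .$$
*The same holds on $\mathbb T\times\mathbb R$ without boundary terms.*

*Proof.* Let $v=e^\varphi w$. Up to an error $O\big((|z|^{-1}+\|f\|_{\rm Lip})|z|\|v\|_z^2\big)$, the number $z\mathfrak a_z^f(w,e^\varphi\bar v)$ equals
$$z|v|_H^2+\int_\Omega b\big(|\nabla v|^2-|\nabla\varphi|^2|v|^2\big)+\int_{\Gamma_a}c|v|^2+2i\operatorname{Im}\int_\Omega b\,\bar v\,\nabla\varphi\cdot\nabla v .$$
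The real part controls $\operatorname{Re}z\,|v|_H^2+\|\nabla v\|^2$, and hence the last integral. The imaginary part then controls $|\operatorname{Im}z|\,|v|_H^2$. Thus $|\mathfrak a_z^f(w,e^\varphi\bar v)|\gtrsim\|v\|_z^2$. We conclude by the Lax–Milgram lemma and the trace inequality $\|v\|_{L^2(\Gamma_n)}\lesssim|z|^{1/4}\|v\|_z$. ∎

Write $H_+^\sigma$ for the restrictions to $(0,T)$ of functions in $H^\sigma(\mathbb R)$ that vanish for $t<0$. Let $X_0=H_+^2(H)\cap H_+^{3/2}(V)$.

Consider (2.2) with $\varepsilon=0$ and right-hand side $\int_\Omega(G_0\zeta+G_1\cdot\nabla\zeta)$. Lemma 2.1 and the Paley–Wiener theorem give a causal solution with
$$\|u\|_{X_0}\lesssim\|G_0\|_{L^2(L^2)}+\|G_1\|_{H_+^{1/2}(L^2)}.\tag{2.3}$$
It is unique in $X_0$. For $f=0$ this follows by testing with $\bar u_t$, and for small $f$ by perturbation.

By Meyers' theorem [13] and even reflection, there is $r\in(2,4)$ such that $1-\operatorname{div}b\nabla$ with Neumann conditions is an isomorphism from $W^{1,r}(\Omega)$ onto $W^{1,r'}(\Omega)^*$. Put
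$$X=X_0\cap H^1(0,T;W^{1,r})\subset H^1(0,T;L^\infty).$$

**Proposition 2.2.** *For small complex $(f,\varepsilon)$, equation (2.2) has a solution that is unique in a fixed large ball of $X$. It depends holomorphically on $(f,\varepsilon)$. Its restriction to $D_T$ depends on $f$ only through $h=f(\cdot,0)$.*

*Proof.* Consider first the linear problem with $f=0$. The source $g$ produces a solution in $X_0$, because $|z|^{9/4}|\kappa\hat g|\lesssim|z|^{-3/4}$ is square integrable on vertical lines.

If also $G_1\in L^2(L^r)$, then $(1-\operatorname{div}b\nabla)u_t-\operatorname{div}c^2\nabla u$ belongs to $L^2((W^{1,r'})^*)$. This is a Volterra equation for $u_t$, uniquely solvable both in $L^2(V)$ and in $L^2(W^{1,r})$. Hence $u\in X$.

Now write (2.2) as a fixed-point equation for this linear problem, with
$$G_0=(1-I_f)u_{tt}+2\varepsilon I_fk(uu_{tt}+u_t^2),\qquad G_1=(\mathrm{Id}-A_f)(c^2\nabla u+b\nabla u_t).$$
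These maps are holomorphic into the required spaces, since $u\in L^\infty(L^\infty)$ and $u_t\in L^\infty(L^2)\cap L^2(L^\infty)$. For small $(f,\varepsilon)$ we obtain a contraction.

For real data, two choices of $f$ with the same trace differ by a bi-Lipschitz change of variables that preserves $X$ and fixes $D$. Uniqueness gives the last assertion, and holomorphy extends it to complex data. ∎

### 2.2. The shape optimization problem

Define $F(h)=F_\varepsilon(h)=u|_{D_T}\in L^2(D_T)$. We minimize
$$J(h)=\|F(h)-u_d\|^2\qquad\text{over}\qquad\mathcal A_\rho=\{h\text{ real}:\|h\|_{\rm Lip}\le2\rho\}.$$
Unless stated otherwise, $u_d=F(h^*)$ for a target profile $h^*$.

The map $F$ commutes with translations in $x$. We use this symmetry through the following observation.

**Lemma 2.3.** *Let $\Phi$ be a holomorphic function bounded by $K$ on a fixed ball about $0$ in $\mathrm{Lip}(\mathbb T)$. Suppose that $\Phi(h(\cdot+\tau))=e^{in\tau}\Phi(h)$ for real $\tau$. If $\|h\|_R$ is small, then*
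$$|\Phi(h)-\Phi(0)|\lesssim K\|h\|_R\,e^{-R|n|},$$
*uniformly in $R$.*

*Proof.* The identity extends to $|\operatorname{Im}\tau|\le R$, where $\|h(\cdot+\tau)\|_{\rm Lip}\le\|h\|_R$. Apply the Schwarz lemma at $h(\cdot\pm iR)$, and note that $\Phi(0)=0$ if $n\ne0$. ∎

## 3. Second-order shape calculus

### 3.1. An auxiliary estimate in $H^{1/2}$

**Lemma 3.1.** *Let $h\in C^\infty(\mathbb T)$, $\eta\in\mathrm{Lip}(\mathbb T)$ and $\varepsilon$ be complex, with $\|h\|_{C^3}+\|\eta\|_{\rm Lip}+|\varepsilon|$ sufficiently small. Then*
$$\|F'(h)\eta\|\lesssim\|\eta\|_{1/2},\qquad\|F(h+\eta)-F(h)-F'(h)\eta\|\lesssim\|\eta\|_{1/2}^2.\tag{3.1}$$
*Moreover, for every $\ell\in L^2(D_T)^*$ there is a smooth function $\mathcal G_\ell$ with*
$$\ell F'(h)\eta=\int_{\mathbb T}\eta\,\mathcal G_\ell\,dx,\qquad\|\mathcal G_\ell\|_{C^m}\le C_m(h)\|\ell\|\quad(m\ge0).\tag{3.2}$$

*Proof. Step 1: the state and the adjoint.* Let $f=h\psi$, and let $u$ be the corresponding state. Given $\ell$ with $\|\ell\|=1$, let $p$ have zero final data and satisfy
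$$\iint\Big(I_f(1-2\varepsilon ku)p_{tt}\zeta+A_f(c^2\nabla p-b\nabla p_t)\cdot\nabla\zeta\Big)+\iint_{\Gamma_a}\Big(\frac bcp_{tt}-cp_t\Big)\zeta=\ell(\zeta)$$
for all $\zeta\in L^2(V)$. The proof of Proposition 2.2 bounds $p$ in the time-reversed space $X$.

The translate $u(\cdot+\tau)$ is the state for $h(\cdot+\tau)$. Hence $\partial_x^mu\in X$ for every $m$.

For $p$, choose $\psi_1\in C_c^\infty(y_1,y_2)$ equal to $1$ near $\Sigma$. The function $p(x+\tau\psi_1(y),y,t)$ solves a problem with the same right-hand side, whose coefficients depend smoothly on $\tau$ in $L^\infty$. Thus $(\psi_1\partial_x)^mp$ belongs to the same space as $p$. For $m\le2$, the bounds for both functions involve only $\|h\|_{C^3}$.

Put $Q=A_f(c^2\nabla u+b\nabla u_t)$. The equation gives
$$\partial_yQ_2=I_f(u-\varepsilon ku^2)_{tt}-\partial_xQ_1.$$
Therefore $Q_2$, $u_t$ and $\partial_xu_t$ are bounded on $\Sigma$ in $L^2_t(H^1_xH^1_y)\subset L^2_t(L^\infty)$. It follows that $c^2\partial_yu+b\partial_yu_t$ is bounded in $L^2_t(L^\infty)$. Solving this ordinary differential equation in time, and treating $p$ in the same way, we obtain
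$$\nabla u,\ \nabla u_t,\ \nabla p,\ \nabla p_t\quad\text{bounded in }L^2(0,T;L^\infty(\Sigma)).\tag{3.3}$$

*Step 2: the difference of states.* Let $\varrho_a$ be a standard mollifier of width $a$, and put $\tilde\eta(x,y)=\psi(y)(\varrho_{|y|}*\eta)(x)$. Direct differentiation and Parseval's identity give
$$\|\nabla\tilde\eta\|_\infty\lesssim\|\eta\|_{\rm Lip},\qquad\|\nabla\tilde\eta\|\lesssim\|\eta\|_{1/2}.$$
Let $u+w$ be the state for $f+\tilde\eta$, and let $B=A_{f+\tilde\eta}-A_f$. The primitive $\partial_t^{-1}w=\int_0^tw$ solves the linear problem for $f+\tilde\eta$ with
$$G_0=\big(\varepsilon I_{f+\tilde\eta}k(2u+w)w-\tilde\eta_y(u-\varepsilon ku^2)\big)_t,\qquad G_1=-B(c^2\nabla\partial_t^{-1}u+b\nabla u).$$
The first part of $G_0$ has norm $O(|\varepsilon|\|w_t\|)$ and can be absorbed. By (2.3) and (3.3),
$$\|w\|_{H^1(L^2)}+\|w\|_{L^2(V)}\lesssim\|\eta\|_{1/2}.\tag{3.4}$$
This gives the first estimate in (3.1). By Ladyzhenskaya's inequality, it also bounds $w$ in $L^4(\Omega\times(0,T))$.

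*Step 3: the remainder.* Put $P=c^2\nabla p-b\nabla p_t$. Testing the two state equations with $p$ and the adjoint equation with $w$ yields
$$
\begin{aligned}
\ell(w)={}&-\iint\big(\tilde\eta_y(u-\varepsilon ku^2)p_{tt}+B\nabla u\cdot P\big)\\
&-\iint\big(\tilde\eta_y(1-2\varepsilon ku)wp_{tt}+B\nabla w\cdot P-\varepsilon I_{f+\tilde\eta}kw^2p_{tt}\big).
\end{aligned}
$$
By (3.3), the first line is linear in $\tilde\eta$ up to $O(\|\nabla\tilde\eta\|^2)$. The second line is $O(\|\eta\|_{1/2}^2)$ by (3.3) and (3.4). For its first term we use, on $\Sigma$,
$$\|wp_{tt}\|_{L^2_{x,y}}\le\|w\|_{L^2_xL^\infty_y}\|p_{tt}\|_{L^\infty_xL^2_y}.$$
This proves (3.1).

Finally, compute the linear part with the extension $\eta\psi$ in place of $\tilde\eta$. After integration in $y$ and $t$, the coefficients of $\eta$ and $\eta'$ are smooth by Step 1. This gives (3.2). ∎

By (3.2), the Hessian $J''(h^*)[\eta,\eta]=2\|F'(h^*)\eta\|^2$ is not coercive in any Sobolev norm.

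Let $\mathcal Q[\eta]=\frac12F_0''(0)[\eta,\eta]$ be the quadratic term of the linear equation at the flat lens. The function
$$\tau\mapsto\tau^{-2}\big(F_{\tau\varepsilon}(\tau h+\tau\eta)-F_{\tau\varepsilon}(\tau h)-\tau F'_{\tau\varepsilon}(\tau h)\eta\big)$$
is holomorphic and equals $\mathcal Q[\eta]$ at $\tau=0$. It is $O(\|\eta\|_{1/2}^2)$ wherever Lemma 3.1 applies. The Schwarz lemma therefore gives
$$\|F(h+\eta)-F(h)-F'(h)\eta-\mathcal Q[\eta]\|\lesssim\big(\|h\|_{C^3}+\|\eta\|_{\rm Lip}+|\varepsilon|\big)\|\eta\|_{1/2}^2.\tag{3.5}$$

### 3.2. The response to a fine corrugation

Put $Z=F_0'(0)1$ and $Z_n=\frac12F_0''(0)[e_n,e_{-n}]$. These functions are real and independent of $x$. By translation symmetry and continuity in $H^{1/2}$, the $x$-mean of $\mathcal Q[\eta]$ is $\sum_n|\eta_n|^2Z_n$ for real $\eta$.

Define
$$\mu(z)=\frac{\kappa_f-\kappa_l}{\kappa_f+\kappa_l}=\mu_\infty+\frac{\mu_1}{z+z_1},\qquad \mu_1=\frac{2(c_f^2b_l-c_l^2b_f)}{(b_l+b_f)^2},\qquad z_1=\frac{c_l^2+c_f^2}{b_l+b_f}.$$
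Assumption 1 gives $\mu_1\ne0$.

**Lemma 3.2.** *As $|n|\to\infty$, the functions $Z_n/|n|$ converge weakly in $L^2(D_T)$ to*
$$Z_\infty(t)=-\mu_\infty Z(t)-\mu_1\int_0^te^{-z_1(t-t')}Z(t')\,dt'.$$

*Proof.* For $\varepsilon=0$, the proof of (3.1) gives constants independent of $T$ if we weight $u,w$ by $e^{-z_0t}$ and $p$ by $e^{z_0t}$, with $z_0$ large. Hence $e^{-z_0t}Z_n/|n|$ is bounded in $L^2(D\times(0,\infty))$. It suffices to identify the limit of the Laplace transforms at each large real $z$.

The transformed state solves $U-\operatorname{div}\kappa\nabla U=0$. Take $h=\tau\eta$ with $\eta=\sqrt2\cos nx$ and $n>0$, and expand
$$U=U^{(0)}+\tau U^{(1)}+\tau^2U^{(2)}+\cdots.$$
The transported solution is analytic in $\tau$ and piecewise smooth, so we may expand the interface conditions about $y=0$. Write $[v]=v(0+)-v(0-)$ and $a=[\partial_yU^{(0)}]$. Using $\kappa\Delta U^{(i)}=U^{(i)}$, we find
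$$
\begin{aligned}
[U^{(1)}]&=-a\eta, & [\kappa\partial_yU^{(1)}]&=0,\\
[U^{(2)}]&=-\eta[\partial_yU^{(1)}]-\tfrac12\eta^2[\partial_y^2U^{(0)}], & [\kappa\partial_yU^{(2)}]&=\partial_x\big(\eta[\kappa\partial_xU^{(1)}]\big)+\tfrac12a\eta^2 .
\end{aligned}
$$
Here $U^{(1)}=\eta(x)v(y)$. The ordinary differential equations on the two sides give $v'(0\pm)=\mp n(1+o(1))v(0\pm)$. The first row then implies $[v']=-n\mu a+o(n)$.

Consequently, the $x$-mean of $U^{(2)}$ solves the homogeneous one-dimensional problem with jump $n\mu a+o(n)$ and flux jump $O(1)$. The function $\hat Z$ corresponds to jump $-a$ and flux jump $0$. Thus $\hat Z_n/n\to-\mu\hat Z$. ∎

## 4. The range of the adjoint shape derivative

To isolate the quadratic term, we need a functional that annihilates $F'(h^*)$ exactly. We therefore show that every sequence with sufficiently fast exponential decay has the form $(\ell F'(h^*)e_j)_j$.

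### 4.1. Reduction to a stationary problem

Let $s$ be large, $\lambda=s^2$ and $\kappa=\kappa(\lambda)$. Put
$$\alpha=\kappa_l^{-1/2}=\frac s{\sqrt{b_l}}+O(s^{-1}),\qquad\beta=\kappa_f^{-1/2}=\frac s{\sqrt{b_f}}+O(s^{-1}),\qquad d(y)=\int_{y_0}^yb^{-1/2}.$$
On $\mathbb T\times\mathbb R$, consider $U-\operatorname{div}\kappa\nabla U=0$ with $\kappa=\kappa_l$ below the graph of $h$ and $\kappa=\kappa_f$ above it. For $h=0$ we take the solution
$$U_0=e^{-\beta y}\quad(y>0),\qquad U_0=\cosh\alpha y-\frac\alpha\beta\sinh\alpha y\quad(y<0).$$
Let $U_h$ be the solution in $U_0+H^1$. After flattening with $f=h\psi$, Lemma 2.1 defines it holomorphically for small complex $h$.

**Proposition 4.1.** *There are $\gamma>0$ and numbers $\omega=\omega(s,\varepsilon)$ with $|\omega|\asymp s^{-5}e^{-sd(0)}$ such that*
$$\mathcal E(h)=\omega^{-1}\int_0^Te^{-\lambda t}F(h)\,dt-U_h|_D\qquad\text{satisfies}\qquad\|e^{\beta y}\mathcal E(h)\|\le e^{-\gamma s}.$$
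*This holds for all large $s$ and all small complex $(h,\varepsilon)\in\mathrm{Lip}\times\mathbb C$. The required smallness does not depend on $s$.*

*Proof. Step 1: the nonlinear source.* Let $u_h$ be the state for $f=h\psi$, and put $S_h=\varepsilon I_fku_h^2\mathbf 1_{t<T}$. By causality, we can extend $u_h$ to all times through
$$\mathfrak a_z^f(\hat u_h,\zeta)=\int_\Omega\hat S_h\zeta+\int_{\Gamma_n}\kappa\hat g\,\zeta .\tag{4.1}$$
The extension lies in a fixed exponentially weighted $L^2$ space. Times $t>T$ therefore contribute $O(e^{-\lambda T})$ to $\hat u_h(\lambda)$, which is negligible.

For $\sigma\in\{\frac13,\frac23\}$ let
$$\mathcal N_\sigma(v)^2=\int_{\operatorname{Re}z=\lambda/2}\|e^{\sigma sd}\hat v\|_z^2\,|dz|\ \gtrsim\ \iint e^{2\sigma sd-\lambda t}|v|^2 .$$
Lemma 2.1 applies with $\theta=8/9$. Since $|S_h|\lesssim|\varepsilon||u_h|$, the nonlinear source is absorbed, and
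$$\mathcal N_{2/3}(u_h)^2\lesssim\int_{\operatorname{Re}z=\lambda/2}|z|^{1/2}|\kappa\hat g|^2|dz|\lesssim s^{-9}.\tag{4.2}$$

In the equation for $u_h-u_0$, one term is bounded by $C|\varepsilon||u_h-u_0|$ and is absorbed. The others involve $u_0$ and are supported in $\Sigma$, where $e^{sd/3}\le e^{-sd(y_1)/3}e^{2sd/3}$. Hence $\mathcal N_{1/3}(u_h-u_0)\lesssim e^{-sd(y_1)/3}$.

Let $\tilde S=\hat S_h(\lambda)-\hat S_0(\lambda)\mathbf 1_{y<y_1}$. For $y>y_1$ we use (4.2). For $y<y_1$ we apply the Cauchy–Schwarz inequality to $(u_h+u_0)(u_h-u_0)$. This gives
$$\|e^{sd}\tilde S\|_{L^1}\lesssim e^{-sd(y_1)/3}.$$
The corresponding $L^\infty$ norm is at most $Ce^{Cs}$. By interpolation, $e^{sd}\tilde S$ is exponentially small in $L^{r_1}$ for some $r_1>1$. This space embeds in $V^*$.

*Step 2: the incident amplitude.* Let $Y(y)$ solve the flat problem at $z=\lambda$ on $(y_0,\infty)$, with decay at infinity, boundary source $\kappa\hat g$ and volume source $\hat S_0\mathbf 1_{y<y_1}$. For $y>y_1$ we have $Y=\omega U_0$, and this defines $\omega$.

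Let $\Psi$ be the homogeneous solution with $\Psi(y_0)=1$ and $\Psi'(y_0)=0$. It is increasing, with $\Psi\asymp e^{sd}$ and $\Psi'\lesssim s\Psi$ on $(y_0,y_4)$. Green's identity gives
$$\omega\,\kappa_f\big(\Psi'(0+)+\beta\Psi(0)\big)=\kappa_f\hat g(\lambda)+\int_{y_0}^{y_1}\hat S_0\Psi\,dy .$$
The first term on the right has exact order $s^{-6}$. The second is $O(s^{-9})$ by (4.2). This proves the assertion on $|\omega|$.

*Step 3: comparison.* Let $\chi_1(y)$ vanish for $y<y_1$ and equal $1$ for $y>3y_1/4$. Let $\chi_2(y)$ equal $1$ for $y<(y_3+y_4)/2$ and vanish near $y_4$. Put
$$\tilde U=\chi_2\big(Y+\omega\chi_1(U_h-U_0)\big).$$
Its residual in (4.1) consists of $\tilde S$ and terms supported where $\chi_1'\neq0$ or $\chi_2'\ne0$.

Fix $\theta\in(\frac12,1)$ and consider the weights
$$\varphi=\theta s\min\{d,d(y_3)\},\qquad\varphi_1=\theta s\max\{d,d(y_1/2)\}.$$
We extend $\varphi_1$ to the cylinder by constants. On $(y_1,y_4)$ we have $|\omega U_0|+|\omega U_0'|\lesssim e^{-sd}$. Lemma 2.1 on the cylinder therefore gives $\|e^{\varphi_1}\omega(U_h-U_0)\|_{H^1}\lesssim s^C$.

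On the supports of $\chi_1'$ and $\chi_2'$ we have $\varphi_1-\varphi\gtrsim s$. The coercivity proved in Lemma 2.1, together with Step 1, now yields
$$\|e^\varphi(\hat u_h(\lambda)-\tilde U)\|\le C_\theta e^{-3\gamma s},$$
with $\gamma>0$ independent of $\theta$.

On $D$ we have $\tilde U=\omega U_h$ and $e^{\beta y}/|\omega|\lesssim s^5e^{\varphi+(1-\theta)sd(y_3)}$. It remains to choose $\theta$ with $(1-\theta)d(y_3)\le\gamma$. ∎

### 4.2. Recovering Fourier coefficients

**Proposition 4.2.** *There are $R_0,\rho_1>0$ such that the following holds with $R=R_0+y_3+4$. Let $h^*$ be real, with $\|h^*\|_R\le\rho_1$, and let $|\varepsilon|\le\rho_1$. For every sequence with $|G|_*:=\sum_je^{R_0|j|}|G_j|<\infty$, there is $\ell\in L^2(D_T)^*$ such that*
$$\ell F'(h^*)e_j=G_j\quad(j\in\mathbb Z),\qquad\|\ell\|\lesssim|G|_* .$$

*Proof.* We choose $R_0$ at the end. Until then, no constant depends on it. Put $\alpha_j=(\alpha^2+j^2)^{1/2}$ and $\beta_j=(\beta^2+j^2)^{1/2}$, and assume $\rho_1\le1$.

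*Step 1: the field next to the interface.* For real $h,\eta$, define in physical coordinates
$$\Theta(h,\eta)(x)=e^{\alpha h(x)}U_{h+\eta}\big(x,h(x)+1/s\big).$$
We claim that $\Theta$ extends holomorphically to complex $h,\eta$ with $\|h\|_{\rm Lip}+s\|\eta\|_\infty+\|\eta'\|_\infty$ small, and is bounded there in $L^2(\mathbb T)$, uniformly in $s$.

Take $f=h+\eta\psi_0(sy)$, where $\psi_0\in C_c^\infty(-1,1)$ and $\psi_0(0)=1$. The function $v=e^{\alpha h}U_{h+\eta}(x,y+f)$ satisfies
$$\int I_fv\zeta+\kappa A_f(\nabla v-\alpha v\nabla h)\cdot(\nabla\zeta+\alpha\zeta\nabla h)=0 .$$
In the norm $\|\cdot\|_\lambda$, this is a uniformly small holomorphic perturbation of the flat form. For $\eta=0$, inserting $U_0$ leaves the residual
$$-\int\kappa h'(U_0'+\alpha U_0)(\zeta_x-h'\zeta_y+\alpha h'\zeta),$$
and $|U_0'+\alpha U_0|\lesssim se^{-\min(\alpha,\beta)|y|}$. The terms involving $\eta$ are supported in $|y|<1/s$. Hence $\|v-U_0\|_\lambda\lesssim s^{-1/2}$, and the trace inequality on $y=1/s$ proves the claim.

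Let $M_{mj}(h)$ be the $m$-th Fourier coefficient of $\partial_\eta\Theta(h,0)e_j$. Cauchy's estimate and Lemma 2.3 give
$$|M_{mj}(h^*)-M_{mj}(0)|\lesssim\rho_1(s+|j|)e^{-R|m-j|}.$$
The first-order jump conditions from Lemma 3.2 show that $M(0)$ is diagonal, with
$$M_{jj}(0)=\frac{\beta^2-\alpha^2}{\beta}\,\frac{\kappa_l\alpha_j}{\kappa_l\alpha_j+\kappa_f\beta_j}\,e^{-\beta_j/s}.$$
Since $b_l\ne b_f$, we have $|M_{jj}(0)|\asymp s$ for $|j|\le s$.

Fix $n$ with $|n|\le s$. For small $\rho_1$, we invert the section $|m|,|j|\le s$ by a Neumann series in $\ell^1$ with weight $e^{(R-1)|m-n|}$. We obtain numbers $(\zeta_m)_{|m|\le s}$ such that $t_j=\sum_m\zeta_mM_{mj}(h^*)$ equals $\delta_{nj}$ for $|j|\le s$, and
$$\sum_me^{(R-1)|m-n|}|\zeta_m|\lesssim s^{-1},\qquad\sum_je^{(R-1)|j-n|}|t_j|\lesssim1 .$$
In particular,
$$\sum_je^{R_0|j|}|t_j-\delta_{nj}|\lesssim e^{R_0|n|}e^{-(s-|n|)}.\tag{4.3}$$

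*Step 2: passage to the focal region.* Put $\zeta(x)=\sum_m\zeta_me^{-imx}$ and
$$a_m=\frac1{2\pi}\int_{\mathbb T}\zeta(x)\,e^{imx+(\alpha-\beta_m)h^*(x)}dx .$$
Shifting the contour by $\pm i(R-1)$ gives
$$|a_m|\lesssim e^{-(R-1)|m-n|+|m|+C\rho_1s}.\tag{4.4}$$
For $W\in L^2(D)$, let $T_m(W)$ be the mean of $e^{-imx+\beta_my}W$ over $D$. Then $|T_m(W)|\lesssim e^{y_3|m|}\|e^{\beta y}W\|$. Hence
$$\mathcal L_n=\sum_ma_me^{-\beta_m/s}T_m$$
is a bounded functional on $L^2(D)$.

Let $W$ be the derivative of $U_h$ at $h^*$ in the direction $e_j$, taken in physical coordinates. It solves $\Delta W=\beta^2W$ above the graph of $h^*$. For $y>\max h^*$ it equals $\sum_mT_m(W)e^{imx-\beta_my}$. Therefore, for large $\tau$,
$$\frac1{2\pi}\int_{\mathbb T}\zeta e^{\alpha h^*}W(x,h^*(x)+\tau)\,dx=\sum_ma_me^{-\beta_m\tau}T_m(W).$$
Both sides are real analytic for $\tau>0$, the right side by (4.4). Taking $\tau=1/s$ gives $\mathcal L_nW=t_j$.

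*Step 3: the time-dependent problem.* Define
$$\ell_n(v)=\mathcal L_n\Big(\omega^{-1}\int_0^Te^{-\lambda t}v\,dt\Big).$$
By (4.4) and $|n|\le s$, we have $\|\ell_n\|\lesssim e^{C_0s}$ with $C_0$ independent of $R_0$. By Step 2,
$$\ell_nF'(h^*)e_j=t_j+\mathcal L_n\mathcal E'(h^*)e_j .$$
Proposition 4.1, Cauchy's estimate and Lemma 2.3 imply
$$|T_m\mathcal E'(h^*)e_j|\lesssim(1+|j|)\,e^{-\gamma s+y_3|m|-R|m-j|}.$$
We sum first in $j$ and then in $m$, using (4.4) and $R=R_0+y_3+4$. If $C\rho_1\le\gamma/2$, we obtain
$$\sum_je^{R_0|j|}|\mathcal L_n\mathcal E'(h^*)e_j|\lesssim e^{R_0|n|}e^{-\gamma s/2+(y_3+2)|n|}.\tag{4.5}$$

For each $n$, choose $s=C_1|n|+C_2$ with $C_1=\max\{1,2(y_3+2)/\gamma\}$. Take $C_2$ so large that the bounds (4.3) and (4.5) add up to at most $\frac12e^{R_0|n|}$. Finally, set $R_0=C_0C_1$.

Then $\mathcal BG=\sum_nG_n\ell_n$ satisfies $\|\mathcal BG\|\lesssim|G|_*$. The map $G\mapsto((\mathcal BG)F'(h^*)e_j)_j$ differs from the identity by at most $\frac12$ in the operator norm of $|\cdot|_*$. It is therefore invertible. ∎

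## 5. Growth of the cost function

We can now prove the estimate behind all our lower bounds.

**Theorem 5.1.** *Under Assumption 1, there are $R,\rho,C>0$ with the following property. If $|\varepsilon|\le\rho$ and $h^*$ is real with $\|h^*\|_R\le\rho$, then*
$$\|h-h^*\|_{1/2}^2\le C\,\|F(h)-F(h^*)\|\qquad\text{for every }h\in\mathcal A_\rho .\tag{5.1}$$

The theorem applies, for example, to every sufficiently small multiple of a real trigonometric polynomial. No regularity beyond the Lipschitz bound is required of $h$.

*Proof.* Take $R$ from Proposition 4.2. Applied with $h^*=0$ and $\varepsilon=0$, that proposition shows that $Z\ne0$.

The Volterra operator in Lemma 3.2 has no eigenvalues, and $\mu_1\neq0$. Hence $Z$ and $Z_\infty$ are linearly independent. Choose a real functional $\ell^0$, represented by an element of their span, with $\ell^0Z=0$ and $\ell^0Z_\infty=1$. It is invariant under translations in $x$. By Lemma 3.2, there is $j_0$ such that every real $\eta$ satisfies
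$$\ell^0\mathcal Q[\eta]\ge\tfrac14\|\eta\|_{1/2}^2-C\sum_{|j|\le j_0}|\eta_j|^2 .\tag{5.2}$$

The numbers $\ell^0F_\varepsilon'(0)e_j$ vanish for $j\ne0$ and are $O(|\varepsilon|)$ for $j=0$. Lemma 2.3 therefore gives
$$|\ell^0F'(h^*)e_j|\lesssim\rho(1+|j|)e^{-R|j|}.$$
By Proposition 4.2, some $\ell^1$ with $\|\ell^1\|\lesssim\rho$ produces the same sequence. The functional $\ell=\ell^0-\ell^1$ annihilates $F'(h^*)\eta$ for trigonometric polynomials $\eta$. By (3.1), it does so for all Lipschitz $\eta$.

Let $\eta=h-h^*$ and $\delta=\|F(h)-F(h^*)\|$. Applying $\ell$ to (3.5) and using (5.2), we get
$$\tfrac14\|\eta\|_{1/2}^2\le C\delta+C\rho\|\eta\|_{1/2}^2+C\sum_{|j|\le j_0}|\eta_j|^2 .$$
For $|j|\le j_0$, Proposition 4.2 and (3.1) give
$$|\eta_j|\lesssim\|F'(h^*)\eta\|\lesssim\delta+\|\eta\|_{1/2}^2.$$
Since also $|\eta_j|\le3\rho$, the last sum is $O(\rho\delta+\rho\|\eta\|_{1/2}^2)$. For small $\rho$, (5.1) follows. ∎

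The constant in (5.1) is uniform over the targets. For this to hold, the half-width $R$ of the strip must be at least the distance from the flat lens to the focal region.

**Proposition 5.2.** *If $0\le R<y_2$, the conclusion of Theorem 5.1 fails for every small $\rho>0$ and every $C$.*

*Proof.* Choose $\theta<1$ and $\sigma>0$ with $\theta(y_2-\sigma)>R$, and flatten with a cutoff supported in $|y|\le\sigma$. Let $w$ be the derivative of the transported state at $h=0$ in the direction $e_n$, with $n>0$. It contains only the mode $n$.

Integrated once in time, its equation has the left side
$$((1-2\varepsilon ku_0)w)_t-\operatorname{div}(b\nabla w+c^2\nabla\partial_t^{-1}w).$$
Its sources $G_0,G_1$ have norm $O(n)$ and are supported in $|y|\le\sigma$.

For real $\varepsilon$, test with $e^{2\theta n\max(y,0)}\bar w$. The cross term is absorbed because $2\theta n|w||w_y|\le\theta|\nabla w|^2$. Gronwall's inequality gives
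$$\|F'(0)e_n\|\lesssim ne^{-\theta(y_2-\sigma)n}.$$
Now take $h^*=a\cos nx$ and $h=-h^*$, with $a=\rho e^{-Rn}/(1+n)$. The even Taylor terms cancel, so
$$\|F(h)-F(h^*)\|\lesssim ane^{-\theta(y_2-\sigma)n}+a^3n^3=o(a^2n).$$
On the other hand, $\|h-h^*\|_{1/2}^2\asymp a^2n$. ∎

## 6. Isogeometric design spaces

### 6.1. Three families of lenses

As in [15], we describe half of the lens. Profiles on $[0,\pi]$ are extended evenly.

Fix $q\ge1$ and a polynomial weight $W>0$ of degree at most $q$ on $[0,1]$. Fix a parametrization $x(\xi)$ of $[0,\pi]$ such that $x'>0$ on $[0,1]$ and $xW$ is a polynomial of degree at most $q$. We consider three families.

- $\mathcal V_N^q$ consists of the profiles $h(x(\xi))=S(\xi)/W(\xi)$, where $S$ is a $C^{q-1}$ spline of degree $q$ on $N$ equal elements. These are the curves obtained from a uniformly refined NURBS arc by moving its $N+q$ control points vertically.
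- $\mathcal K_N^q$ is defined in the same way, with any continuous $S$ consisting of at most $N$ polynomial pieces of degree at most $q$.
- $\mathcal R_N^q$ consists of the profiles whose graphs are made of at most $N$ rational arcs of degree at most $q$. Control points, knots and weights are all free.

Thus $\mathcal V_N^q\subset\mathcal K_N^q\subset\mathcal R_N^q$. For a family $\mathcal S$, put
$$E(\mathcal S)=\inf\{\|F(h)-F(h^*)\|^2:\ h\in\mathcal S\cap\mathcal A_\rho\}.$$
In this section $h^*$ is real, even, analytic and nonconstant. Constants may also depend on $h^*$, $q$, $W$ and $x(\cdot)$.

### 6.2. Approximation in $H^{1/2}$

**Lemma 6.1.** *For $h\in\mathcal A_\rho$ we have*
$$\|h-h^*\|_{1/2}^2\gtrsim\begin{cases}N^{-(2q+1)}&\text{if }h\in\mathcal K_N^q,\\ N^{-(q^2+3q-1)}&\text{if }h\in\mathcal R_N^q.\end{cases}$$

*Proof.* Each piece of the graph lies in the zero set of a nonzero member of a space $\mathcal P$ of functions $P(x,y)$.

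In the first case, $\mathcal P$ is spanned by $y$ and the functions $\xi(x)^i/W(\xi(x))$, $0\le i\le q$. Its dimension is $m=q+2$. In the second case, $\mathcal P$ is the space of polynomials of degree at most $q$, and $m=(q+1)(q+2)/2$. Both spaces are invariant under translations in $y$.

The function $h^*$ is not algebraic. Indeed, a polynomial relation on an interval would extend to $\mathbb R$. By periodicity, it would then hold on every horizontal line that meets the graph.

The analytic functions $P(x,h^*(x))$, $P\in\mathcal P$, therefore form a space of dimension $m$. Their Wronskian has no zero on some compact interval $K\subset(0,\pi)$. By Taylor's formula, every sufficiently short interval $\Delta\subset K$ satisfies
$$\int_\Delta|P(x,h^*(x))|^2dx\gtrsim|\Delta|^{2m-1}\|P\|^2\qquad(P\in\mathcal P).$$

Split $K$ into at most $N+C$ such intervals, each contained in one piece of $h$. Let $\eta=h-h^*$, and let $\bar\eta$ be its mean on $\Delta$. Some nonzero $P\in\mathcal P$ vanishes on the graph of $h-\bar\eta$ over $\Delta$. For this $P$ we have $|P(x,h^*(x))|\lesssim\|P\||\eta-\bar\eta|$. Hence
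$$\iint_{\Delta\times\Delta}\frac{|\eta(x)-\eta(x')|^2}{|x-x'|^2}\,dx\,dx'\ge\frac2{|\Delta|}\int_\Delta|\eta-\bar\eta|^2\gtrsim|\Delta|^{2m-2}.$$
Summation and convexity give $\|\eta\|_{1/2}^2\gtrsim N^{3-2m}$. ∎

Conics approximate strictly convex curves to fifth order [18]. We need a version that allows inflection points and also matches low Fourier modes.

**Lemma 6.2.** *For large $N$ there is $h\in\mathcal R^2_{CN}$ such that $\eta=h-h^*$ satisfies*
$$\|\eta\|_{1/2}^2\lesssim N^{-9},\qquad\|\eta\|_{\rm Lip}\lesssim N^{-4},\qquad\eta_j=0\quad(|j|\le N^{1/10}).$$

*Proof.* Suppose that a function is bounded in $C^5$ and that its second derivative is bounded away from zero. On a short interval $\Delta$, it has a conic interpolant at five equispaced points, endpoints included. The interpolant depends continuously on the function. Its errors in value and slope are $O(|\Delta|^5)$ and $O(|\Delta|^4)$.

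To see this, subtract a tangent line and consider
$$y=a_0+a_1x+a_2x^2+a_3xy+a_4y^2.$$
For $a_0=a_1=0$, this conic has the expansion $a_2x^2+a_2a_3x^3+(a_2a_3^2+a_2^2a_4)x^4+\cdots$. So the map from coefficients to $4$-jets is locally invertible when $a_2\ne0$. Divided differences tend to Taylor coefficients as $|\Delta|\to0$. The inverse function theorem gives an interpolant bounded in $C^5$, and Rolle's theorem gives the errors.

Let $v$ be a real even trigonometric polynomial of degree at most $N^{1/10}$ with $\|v\|\le C_*N^{-5}$. Then $\|v\|_{C^5}=o(N^{-4})$. We interpolate $h^*+v$ on a mesh that does not depend on $v$.

Away from fixed small neighbourhoods of the zeros of $(h^*)''$, use conics on intervals of length $\asymp1/N$. Near a zero $x_0$ of order $m\ge1$, use the following graded mesh.

- Consider a dyadic interval at distance $\asymp2^{-i}$ from $x_0$, with $2^{-im}\gtrsim N^{-4}$. Subtract a tangent line, and rescale $x$ by $2^i$ and $y$ by $2^{i(m+2)}$. The hypotheses above then hold uniformly. Use $N_i=\lceil2^{-i/10}N\rceil+C$ equal pieces. In the original variables, the error $e$ satisfies $|\Delta|\|e'\|_{L^\infty(\Delta)}\lesssim2^{-3i}N_i^{-5}$.
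- On the remaining interval about $x_0$, the second derivative is $O(N^{-4})$. Use $N$ straight segments. Here $|\Delta|\|e'\|_{L^\infty(\Delta)}\lesssim N^{-6}$.

There are $O(N)$ pieces in total. The error $e=e(v)$ satisfies $\|e\|_\infty\lesssim N^{-5}$ and $\|e'\|_\infty\lesssim N^{-4}$. For large $N$, the constants do not depend on $C_*$.

Since $e$ vanishes at the mesh points, we can extend it to the square above each $\Delta$ with a linear cutoff in $y$. The trace theorem gives
$$\|e\|_{1/2}^2\lesssim\sum_\Delta|\Delta|^2\|e'\|_{L^\infty(\Delta)}^2\lesssim N^{-9}.$$

Let $\Pi$ be the projection onto the modes $|j|\le N^{1/10}$. For large $C_*$, the continuous map $v\mapsto-\Pi e(v)$ sends the ball $\|v\|\le C_*N^{-5}$ into itself. By Brouwer's theorem it has a fixed point. The interpolant $h=h^*+v+e(v)$ then satisfies $\eta=(1-\Pi)e$, and all three assertions follow. ∎

### 6.3. The optimal cost

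**Theorem 6.3.** *Let Assumption 1 hold, and let $R,\rho$ be as in Theorem 5.1. Let $|\varepsilon|\le\rho$, and let $h^*$ be real, even and nonconstant, with $\|h^*\|_R\le\rho$. Then, for each $q\ge1$ and all $N\geq1$:*

*(a) $E(\mathcal V_N^q)\asymp E(\mathcal K_N^q)\asymp N^{-(4q+2)}$.*

*(b) $E(\mathcal R_N^q)\gtrsim N^{-(2q^2+6q-2)}$. For $q=1,2$ this order is attained, that is,*
$$E(\mathcal R_N^1)\asymp N^{-6},\qquad E(\mathcal R_N^2)\asymp N^{-18}.$$

*(c) If $\|u_d-F(h^*)\|\le\delta$, every global minimizer $h^N$ of $J$ over $\mathcal V_N^q\cap\mathcal A_\rho$ satisfies*
$$N^{-(q+1/2)}\lesssim\|h^N-h^*\|_{1/2}\lesssim N^{-(q+1/2)}+\delta^{1/2}.$$

*Proof.* All lower bounds follow from Lemma 6.1 and Theorem 5.1. For the upper bounds in (a) and (b), it suffices to consider large $N$.

(a) We use two standard facts about splines on uniform meshes [19]. A smooth function can be approximated with errors $O(N^{-q-1})$ in value and $O(N^{-q})$ in slope. Moreover, splines satisfy $\|v\|_{H^1}\lesssim N\|v\|$ and $\|v\|_{\rm Lip}\lesssim N^{3/2}\|v\|$. Both facts carry over to $\mathcal V_N^q$, because $W$ and $x(\cdot)$ are fixed and smooth.

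Let $h$ be the $L^2(0,\pi)$ projection of $h^*$ onto $\mathcal V_N^q$, and let $\eta=h-h^*$. Then
$$\|\eta\|\lesssim N^{-q-1},\qquad\|\eta\|_{H^1}\lesssim N^{-q},\qquad\|\eta\|_{\rm Lip}\lesssim N^{1/2-q}.$$
Thus $h\in\mathcal A_\rho$ and $\|\eta\|_{1/2}^2\lesssim N^{-2q-1}$.

By orthogonality, we may subtract a spline approximation of the even part of $\mathcal G_\ell$ in (3.2). This gives $\|F'(h^*)\eta\|\lesssim N^{-2q-2}$. By (3.1), $\|F(h)-F(h^*)\|\lesssim N^{-2q-1}$.

(b) The case $q=1$ follows from (a). For $q=2$, take $h$ from Lemma 6.2. Since the low modes of $\eta$ vanish, (3.2) shows that $F'(h^*)\eta$ decays faster than every power of $N$. By (3.1), $\|F(h)-F(h^*)\|\lesssim N^{-9}$.

(c) By minimality and (a), $\|F(h^N)-F(h^*)\|\le2\delta+CN^{-2q-1}$. Now apply Theorem 5.1. ∎

**Remark 1.** The profiles constructed in (a) satisfy $\|F(h)-F(h^*)\|\asymp\|h-h^*\|_{1/2}^2$. The exponent in (5.1) is therefore optimal at every target covered by Theorem 6.3.

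## 7. Conclusion and outlook

For the weakly curved analytic targets considered here, the degree of the NURBS basis determines the attainable accuracy. With the vertical updates of [15], passing from linear to quadratic NURBS improves the optimal cost from $N^{-6}$ to $N^{-10}$. Moving the knots does not change these orders. Freeing the weights and horizontal positions improves the quadratic order to $N^{-18}$, and no optimization method can do better within that family.

The results concern global minimizers and the exact state. They do not address the convergence of a gradient method or the discretization of the wave equation. Our constants also depend on the diffusivities, and we have not shown that the small-amplitude regime includes the amplitudes used in [15]. It remains to treat strongly curved lenses, three dimensions, and the exact order for fully free NURBS of degree $q\ge3$.
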